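# How many true effects must a filter delete?

Claude

*Autonomous unpublished manuscript*

## Abstract

A filter removes test statistics from a sample and learns a value only by removing it. We ask how many true effects it has to delete before its survivors can be declared discoveries. The noise has power-law tails, and the effect size is polynomially large and unknown. When the alternatives form a high peak away from the bulk of the nulls, we find the exact polynomial order of the number of nulls that must survive if at most $j$ alternatives are deleted. The lower bound holds for every adaptive filter.

Consider the Cauchy mixture with $m$ hypotheses, a fraction $m^{-\gamma}$ of alternatives and a shift of order $m^r$, where $1/2<r<\gamma<1$. Controlling the false discovery proportion then costs exactly $\lceil(1-r)/(2r-\gamma)\rceil$ true effects, provided the ratio is not an integer. One filter attains this number without knowing $\gamma$ or $r$, and it controls the false discovery rate in finite samples. For a mixture with polynomially many small modes, we compute the optimal asymptotic power of filters and of unrestricted procedures. The two differ by a positive constant.

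**Keywords:** False discovery rate (FDR), false exclusion, filtering, heavy-tailed distribution, multiple testing, sparse mixture.

## 1 Introduction

This work concerns the limits of filtering as a method of multiple testing. We first describe the question and its answer, and then the related literature.

### 1.1 Background

With heavy-tailed test statistics, the $p$-values of the alternatives gather around an unknown mode rather than at zero. Jiang (2020) proposed to expose this mode by deleting $p$-values that look uniform; see also Jiang and Morgenthaler (2024). A filter makes two kinds of error. A *false exclusion* is a deleted alternative, and a *false inclusion* is a surviving null. The thesis studies the proportion of false exclusions for two particular filters. It uses the survivors to estimate the mode, and goes back to the full sample to make its rejections.

Both filters choose their next deletion without needing the values of the eventual survivors. So does the procedure of Benjamini and Hochberg (1995), abbreviated BH. This property is useful: a surviving null still has the null distribution, restricted to a known region. It is therefore natural to declare the survivors themselves to be the discoveries. But a filter can find the mode only by deleting observations near it. How many alternatives must it give up?

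Take Cauchy noise, a fraction $m^{-\gamma}$ of alternatives and an unknown shift of order $m^r$, with $1/2<r<\gamma<1$. Up to factors $m^{o(1)}$, we prove that the least possible number of false inclusions is

$$
m^{1-r}\quad\text{with no false exclusion},\qquad m^{\,2-\gamma-r-\min\{r,\ j(2r-\gamma)\}}\quad\text{with at most } j\ge1 \text{ of them}.
$$

A negative exponent means that no null need survive. After the first, each deleted alternative divides the number of surviving nulls by $m^{2r-\gamma}$, the peak height of the $p$-value density, until a floor is reached.

Comparing with the number $m^{1-\gamma}$ of alternatives shows that, when the ratio below is not an integer, control of the false discovery proportion (FDP) costs exactly

$$
J=\left\lceil\frac{1-r}{2r-\gamma}\right\rceil \tag{1.1}
$$

true effects. This triangle of the $(\gamma,r)$ plane is thus cut into infinitely many phases by the lines $r=(1+j\gamma)/(2j+1)$. The cost is due to filtering, since a procedure that is not a filter controls the FDR there and loses nothing. The results extend to every power-law tail. With many small modes a cost of the same kind is paid at each mode, and it takes a fixed share of the discoveries.

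### 1.2 Related literature

Chi (2007) showed that BH can be powerless when the likelihood ratio is bounded. Chen et al. (2018) and Zhao (2019) reject a data-chosen interval of $p$-values, with asymptotic error control. These interval methods read the whole sample.

Other methods obtain finite-sample control by hiding part of the data. Alishahi et al. (2016) grow a rejection region using only the observations already rejected, which is the reverse of filtering. Lei and Fithian (2018) learn from partly masked $p$-values. Chakraborty et al. (2026) compute the asymptotic power of specified masking methods in a Gaussian model.

Our definition of a filter is modelled on the deferred-acceptance auctions of Milgrom and Segal (2020). Selection by destructive measurement also appears in the pen testing problem of Qiao and Valiant (2023), which Ganesh and Hartline (2023) relate to those auctions. We know of no earlier lower bound on false exclusions that is valid for all adaptive filters.

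### 1.3 Outline

Section 2 gives the model and defines filters. Section 3 proves the trade-off between the two errors. Section 4 constructs the adaptive filter and proves (1.1). Section 5 treats many modes.

## 2 Filtering for mixture models

### 2.1 Problem set-up

The pairs $(H_i,X_i)$, $i=1,\dots,m$, are independent, with

$$
H_i\sim\text{Bernoulli}(\varepsilon),\qquad X_i\mid H_i\ \sim\ f_0(x-\mu H_i). \tag{2.1}
$$

The null density $f_0$ is known, and $m_1=\sum_iH_i$ is the number of alternatives. We write $F_0(A)$ and $F_\mu(A)$ for the null and alternative probabilities of a set $A$. Thus $F_0(A)$ is the length of the corresponding set of $p$-values.

**Condition 2.1.1 (Power-law tails).** There are constants $a,c_0,C_0>0$ such that, for all $x$,
$$c_0(1+|x|)^{-1-a}\le f_0(x)\le C_0(1+|x|)^{-1-a}.$$

This condition is assumed throughout. It holds for Student's $t_a$ distribution, and $a=1$ includes the Cauchy distribution.

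**Definition 2.1.2 (Asymptotic framework).** Let $0<\gamma\le1$ and $r>0$. We take
$$\varepsilon=m^{-\gamma+o(1)},\qquad M=m^{r+o(1)},\qquad \mu\in[M,2M],$$
with $k=m\varepsilon$ bounded away from zero. Put
$$\kappa=(1+a)r-\gamma,\qquad d=(1-\gamma)/a.$$
We assume $\kappa>0$ and $d<r$.

Up to factors $m^{o(1)}$, the $p$-value density has peak height $m^\kappa$, and the alternatives spread over a distance $m^d$ around $\mu$. The two assumptions say that the peak is high and lies away from the bulk of the nulls. We will often use the identity $\gamma-ar=r-\kappa$.

The law of (2.1) is $\mathbb P_\mu$, and $\mathbb P$ is its average over $\mu$ uniform on $[M,2M]$. A lower bound under $\mathbb P$ implies a worst-case lower bound over $\mu$.

We put $L=\log m$. "With high probability" (w.h.p.) means outside an event of probability $o(1)$, uniformly in $\mu$ and in the filter. The constants $c,C>0$ do not depend on $m$, $\mu$ or the filter.

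### 2.2 Filters

**Definition 2.2.1 (Filter).** A filter runs for $T$ steps, where $T$ is an arbitrary finite number that may depend on $m$. At each step it either does nothing or makes a *query* $(i,E)$, where $i$ is an undeleted index and $E$ is a Borel set.

- If $X_i\in E$, the index $i$ is deleted and $X_i$ is revealed.
- Otherwise, the filter learns only that $X_i\notin E$.

The queries depend measurably on the earlier answers and on an independent random seed.

Let $\mathcal S$ be the final set of survivors. Let FE and FI be the numbers of deleted alternatives and surviving nulls. Then $\mathrm{FDP}=\mathrm{FI}/(|\mathcal S|\vee1)$, and the FDR is its expectation.

**Remark.** The class contains the following procedures.

i) BH: for $s=m,m-1,\dots$, delete the $p$-values above $\alpha s/m$, and stop once at least $s$ remain.

ii) Any method that gives up some hypotheses as a training set, learns an ordering from them, and applies BH to the others in that ordering.

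iii) The randomised filter of Jiang (2020): for each bin, query the indices in random order until one is deleted.

The fixed-length filter of the thesis deletes the remaining $p$-value nearest to each grid point. Widening an interval around the grid point in sufficiently small increments reproduces it with probability at least $1-1/m$. Our lower bounds do not depend on $T$, so they cover this filter too.

Fix the seed, and let $\mathcal F_s$ be generated by the first $s$ answers. For an undeleted index $i$, let $A_{i,s}$ be the complement in $\mathbb R$ of the union of the sets queried for $i$ so far. Write $A_i=A_{i,T}$. We adjoin to $\mathbb R$ a symbol $*$ that belongs to no queried set.

**Proposition 2.2.2.**

i) *If $i$ survives, then replacing $X_i$ by $*$ changes no answer.*

ii) *For independent observations in $\mathbb R\cup\{*\}$, the likelihood of the first $s$ answers is a product. Each deleted index contributes the density at its value, and each other index contributes the probability of $A_{i,s}\cup\{*\}$.*

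iii) *Under $\mathbb P_\mu$ and given $\mathcal F_s$, the pairs $(H_i,X_i)$ are independent. An undeleted pair has its original law conditioned on $X_i\in A_{i,s}$.*

*Proof.* By induction on $s$, a possible sequence of answers occurs exactly when each deleted $X_i$ has its recorded value and each other $X_i$ lies in $A_{i,s}\cup\{*\}$. This is a product condition, which gives all three claims. ∎

### 2.3 The typical sample

For $0<u<1$, define $y(u)$ by $F_0\{|x|>y(u)\}=u$. Then $y(u)\asymp u^{-1/a}$ as $u\to0$. Put

$$
\ell=2y(L^{-2})=m^{o(1)},\qquad \rho=2y\!\left(\frac1{kL}\right)=m^{d+o(1)},\qquad n_0=\min\{m,\lceil L/\varepsilon\rceil\}=m^{\gamma+o(1)}.
$$

A member $z$ of a finite collection of values is a *$j$-candidate* if $[z-\ell,z+\ell]$ contains at least $j$ members, counting $z$ itself.

**Lemma 2.3.1.** *For fixed $j\ge0$, the following hold w.h.p.*

a) *All alternatives lie within $\rho/2$ of $\mu$. Those with index at most $n_0$ lie within $\ell/2$ of $\mu$.*

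b) *No alternative has index below $1/(\varepsilon L)$. If $n_0<m$, more than $j$ alternatives have index at most $n_0$.*

c) $m_1\le kL$ *and* $\max\{1,m_1-j\}\ge k/\sqrt L$.

d) *If $j\ge1$, at most $m^{(r-j\kappa)_++o(1)}$ of the $j$-candidates of $X_1,\dots,X_{n_0}$ lie in $[M/2,\infty)$.*

*Proof.* By a union bound, a) fails with probability at most $3/L$. The first claim of b) fails with probability at most $1/L$. The count in its second claim is binomial with mean at least $L$.

The first claim of c) is Markov's inequality. The second is trivial if $k\le\sqrt L$. Otherwise $m_1\ge k/2$ with probability at least $1-4/\sqrt L$, which suffices.

For d), the expected number of the first $n_0$ values within $2\ell$ of $\mu$ is at most $n_0(\varepsilon+C\ell M^{-1-a})\le m^{o(1)}$. On the event in a), every other candidate has only nulls in its window. The expected number of such candidates above $M/2$ is at most
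$$Cn_0M^{-a}\,(Cn_0\ell M^{-1-a})^{j-1}=m^{r-j\kappa+o(1)}.$$
Markov's inequality with a factor $L$ gives d). ∎

## 3 False exclusions against false inclusions

In this section we find the best exchange between the two errors. We give the construction first and then prove the lower bound.

### 3.1 The optimal trade-off

For an integer $j\ge0$, define

$$
\beta_j=1-ar+d-\min\{r,\ \max(d,\ j\kappa)\}. \tag{3.1}
$$

**Theorem 3.1.1.** *In the framework of Definition 2.1.2, fix $j\ge0$ and $\delta>0$.*

i) *If $\delta<\beta_j$, then*
$$\sup_{\text{filters}}\ \mathbb P\big(\mathrm{FE}\le j,\ \mathrm{FE}<m_1,\ \mathrm{FI}\le m^{\beta_j-\delta}\big)\longrightarrow0 .$$

ii) *There is a filter, depending on $j,\varepsilon,M$ but not on $\mu$, for which $\mathrm{FE}\le j$ and $\mathrm{FI}\le m^{\beta_j+\delta}$ w.h.p.*

The filters in i) may also depend on $j,\varepsilon,M$. The condition $\mathrm{FE}<m_1$ says that some alternative survives.

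*Proof of ii).* If $j\kappa\le d$, keep exactly the values in $[M/2,3M]$. Lemma 2.3.1 a) gives $\mathrm{FE}=0$ w.h.p., and $\mathbb E_\mu\mathrm{FI}\le CmM^{-a}=m^{\beta_j+o(1)}$.

Suppose $j\kappa>d$. Consider the $j$-candidates in $[M/2,\infty)$ of the values deleted so far. For $n=1,\dots,n_0$, delete $X_n$ unless it is within $\rho$ of such a candidate. After round $n_0$, let $B^+$ be the $2\rho$-neighbourhood of these candidates, and delete all later values outside $B^+$.

We work on the event of Lemma 2.3.1. Once $j$ alternatives have been deleted, they are candidates, and every other alternative is within $\rho$ of them. So at most $j$ alternatives are deleted in the first $n_0$ rounds. If $n_0<m$, some alternative survives these rounds and is therefore within $\rho$ of a candidate. All alternatives then lie in $B^+$. Hence $\mathrm{FE}\le j$.

By part d) of the lemma,
$$F_0(B^+)\le m^{(r-j\kappa)_++o(1)}\,\rho\,M^{-1-a}=m^{\beta_j-1+o(1)}. \tag{3.2}$$
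Each survivor lies in a subset of $B^+$ that was chosen from earlier observations. The expected number of nulls that fall in their own set, when that set satisfies the bound (3.2), is at most $m^{\beta_j+o(1)}$. Markov's inequality completes the proof. ∎

For i) we condition on the seed, so the filter is deterministic. The proof has two parts. Section 3.2 limits the evidence that $j$ deleted alternatives can give about any block of shifts. Section 3.3 shows that a filter with few false inclusions can protect only a few blocks.

### 3.2 The likelihood ratio of a filter

The global null is a poor reference distribution, because the mere number of survivors can be strong evidence against it. We use instead the law $\mathbb Q$ under which the $X_i$ are independent, equal to $*$ with probability $\varepsilon$, and null otherwise. The alternatives are then present but can never be deleted. This law does not depend on $\mu$.

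If step $s$ deletes the value $x$, put
$$t_s(\mu)=\frac{\varepsilon f_0(x-\mu)}{(1-\varepsilon)f_0(x)}.$$
If it deletes nothing, put $t_s(\mu)=0$. For a suitable $h=C\varepsilon M^{1+a}=m^{\kappa+o(1)}$,

$$
t_s(\mu)\le h\qquad\text{and}\qquad\int_M^{2M}t_s(\mu)\,\mathrm d\mu\le h. \tag{3.3}
$$

Indeed, for $|x|\le4M$ we have $f_0(x)\ge cM^{-1-a}$, and for $|x|>4M$ the ratio $f_0(x-\mu)/f_0(x)$ is bounded.

Define
$$\Gamma_s(\mu)=\prod_{i\text{ undeleted after step }s}\frac{(1-\varepsilon)F_0(A_{i,s})+\varepsilon F_\mu(A_{i,s})}{(1-\varepsilon)F_0(A_{i,s})+\varepsilon}\ \in[0,1].$$
Let $e_l$ denote the elementary symmetric polynomial of degree $l$, with $e_0=1$. Summing the likelihood of Proposition 2.2.2 over the labels gives, for $B\in\mathcal F_s$,

$$
\mathbb P_\mu(B,\ \text{exactly $l$ alternatives are deleted by step }s)=\mathbb E_{\mathbb Q}\big[\mathbf 1_B\,\Gamma_s\,e_l(t_1,\dots,t_s)\big]. \tag{3.4}
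$$

Let $\tau=\tau(\mu)$ be the first step with $\Gamma_s<1/m$, and let $\tau=\infty$ if there is none. Put
$$\tilde t_s=t_s\mathbf 1\{s\le\tau\},\qquad W(\mu)=\sum_{l=0}^je_l(\tilde t_1,\dots,\tilde t_T),\qquad K=\mathrm eL .$$

**Lemma 3.2.1.** *For all $s$ and $l$,*
$$\mathbb E_{\mathbb Q}\big[e_l(\tilde t_{s+1},\dots,\tilde t_T)\mid\mathcal F_s\big]\le K^l. \tag{3.5}$$
*Moreover $\mathbb P_\mu(\mathrm{FE}\le j,\ \tau<\infty)\le(j+1)K^j/m$, and for every $B\in\mathcal F_T$,*
$$\mathbb P_\mu(B,\ \mathrm{FE}\le j)\le\mathbb E_{\mathbb Q}[\mathbf 1_BW(\mu)]+(j+1)K^j/m. \tag{3.6}$$

*Proof.* Suppose step $s+1$ is the query $(i,E)$. We may assume $E\subset A=A_{i,s}$. Put $z=(1-\varepsilon)F_0(A)+\varepsilon$. Then
$$u:=\mathbb E_{\mathbb Q}[t_{s+1}\mid\mathcal F_s]=\varepsilon F_\mu(E)/z\le1 .$$
Let $\Gamma'\ge\Gamma_s$ be the product $\Gamma_s$ without its $i$-th factor. Considering the two possible outcomes gives
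$$
\mathbb E_{\mathbb Q}[\Gamma_{s+1}\mid\mathcal F_s]
=\Gamma'\,\frac{(1-\varepsilon)F_0(E)+(1-\varepsilon)F_0(A\setminus E)+\varepsilon F_\mu(A\setminus E)}{z}
=\Gamma_s-\Gamma'u\le\Gamma_s(1-u).
$$
By Jensen's inequality,
$$\mathbb E_{\mathbb Q}[\Gamma_{s+1}^{1/L}\mid\mathcal F_s]\le\Gamma_s^{1/L}(1-u/L).$$
This also holds at an idle step, with $u=0$. On $\{s<\tau\}$ we have $\Gamma_s^{1/L}\ge1/\mathrm e$. Therefore
$$\mathbb E_{\mathbb Q}[\tilde t_{s+1}\mid\mathcal F_s]\le K\,\mathbb E_{\mathbb Q}\big[\Gamma_s^{1/L}-\Gamma_{s+1}^{1/L}\mid\mathcal F_s\big].$$
Summing over the steps proves (3.5) for $l=1$. The general case follows by induction from
$$e_l(\tilde t_{s+1},\dots,\tilde t_T)=\sum_{n>s}\tilde t_n\,e_{l-1}(\tilde t_{n+1},\dots,\tilde t_T).$$

Apply (3.4) to the events $\{\tau=s\}$, on which $\Gamma_s<1/m$, and sum over $s$ and $l\le j$. This gives
$$\mathbb P_\mu(\mathrm{FE}\le j,\ \tau<\infty)\le\mathbb E_{\mathbb Q}W(\mu)/m\le(j+1)K^j/m .$$
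Finally, apply (3.4) to $B\cap\{\tau=\infty\}$ and use $\Gamma_T\le1$ to obtain (3.6). ∎

We need the Garsia–Neveu inequality (see Garsia, 1973), whose short proof we recall.

**Lemma 3.2.2 (Garsia–Neveu).** *Let $0=Z_0\le Z_1\le\dots\le Z_T$ be bounded and adapted. Suppose $\xi\ge0$ satisfies $\mathbb E[Z_T-Z_{s-1}\mid\mathcal F_s]\le\mathbb E[\xi\mid\mathcal F_s]$ for $1\le s\le T$. Then $\|Z_T\|_q\le q\|\xi\|_q$ for $q\ge2$.*

*Proof.* We have
$$Z_T^q=q\int_0^{Z_T}(Z_T-x)\,\mathrm d(x^{q-1})\le q\sum_s(Z_T-Z_{s-1})(Z_s^{q-1}-Z_{s-1}^{q-1}).$$
Hence $\mathbb EZ_T^q\le q\,\mathbb E[\xi Z_T^{q-1}]$, and Hölder's inequality applies. ∎

At a single shift, $W$ can be of order $h^j$. The next lemma shows that such values occur only in short, isolated stretches: a block of length $D$ carries about $D+h^j$, rather than $Dh^j$. This is what makes the exponent (3.1) sharp.

**Lemma 3.2.3.** *Let $I\subset[M,2M]$ be an interval of length at most $D$, and let $q\ge2$. For large $m$,*
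$$\Big\|\int_IW(\mu)\,\mathrm d\mu\Big\|_{L^q(\mathbb Q)}\le C_{j,q}\,K^j\big(D+D^{1/q}h^j\big).$$

*Proof.* Write $e_{l,s}=e_l(\tilde t_1,\dots,\tilde t_s)$ and $Z_{l,s}=\int_Ie_{l,s}\,\mathrm d\mu$. For large $m$ we have $K\le h$. By (3.3), (3.5) and Lemma 3.2.2 with $\xi=h+K$,
$$\|e_{1,T}\|_p\le2ph\qquad\text{for every }\mu\text{ and every }p\ge2.$$
For $l\ge1$, put $U_l=(\int_Ie_{l-1,T}^{\,q}\,\mathrm d\mu)^{1/q}$. Since $e_{l-1,T}\le e_{1,T}^{\,l-1}$, we obtain $\|U_l\|_q\le C_{l,q}D^{1/q}h^{l-1}$.

Now
$$Z_{l,T}-Z_{l,s-1}=\int_I\tilde t_s\,e_{l-1,s-1}\,\mathrm d\mu+\sum_{n=1}^l\int_Ie_{l-n,s}\;e_n(\tilde t_{s+1},\dots,\tilde t_T)\,\mathrm d\mu .$$
By (3.3), every $L^p(I)$ norm of $\tilde t_s$ is at most $h$. Hölder's inequality thus bounds the first integral by $hU_l$. By (3.5), Lemma 3.2.2 applies to $(Z_{l,s})_s$ with
$$\xi=hU_l+\sum_{n=1}^lK^nZ_{l-n,T}.$$
Starting from $Z_{0,T}\le D$, induction gives $\|Z_{l,T}\|_q\le C_{l,q}K^l(D+D^{1/q}h^l)$. Summing over $l\le j$ proves the lemma. ∎

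### 3.3 The regions of the survivors

Fix $0<\zeta<\min\{\delta/4,\ r-d\}$, and require also $\zeta<d$ if $d>0$. Put
$$v=m^{\beta_j-\delta}\ge1,\qquad w=L^3v/m,\qquad D=m^{d+\zeta}.$$
Let $\mathcal E$ be the event in Theorem 3.1.1 i). We call a survivor $i$

- *narrow* if $F_0(A_i)\le w$;
- *covering* if $\mathrm{Leb}(A_i\cap[\mu-D,\mu+D])\ge m^{d-\zeta}$.

We give it the weight
$$\omega_i=\frac{\varepsilon}{(1-\varepsilon)F_0(A_i)+\varepsilon}=\mathbb Q(X_i=*\mid\mathcal F_T).$$
The weights and the property of being narrow do not depend on $\mu$. Since $*$ is never deleted,
$$\mathbb E_{\mathbb Q}\sum_{i\in\mathcal S}\omega_i=k. \tag{3.7}$$

**Lemma 3.3.1.** *On $\mathcal E$, w.h.p. under $\mathbb P_\mu$, the survivors that are both narrow and covering have total weight at least $k/L^2$.*

*Proof.* Given $\mathcal F_T$, the labels are independent, and a survivor is an alternative with probability
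$$\pi_i=\frac{\varepsilon F_\mu(A_i)}{(1-\varepsilon)F_0(A_i)+\varepsilon F_\mu(A_i)}\le\omega_i .$$
By Lemma 2.3.1 c), on $\mathcal E$ at least $k/\sqrt L$ alternatives survive w.h.p. We show that few of them fail either property.

*Fewer than $k/L$ are not narrow.* Let $\lambda=\sum_{i\in\mathcal S}(1-\pi_i)$ be the conditional mean of FI. If $\lambda>Lv$, Chebyshev's inequality gives $\mathbb P_\mu(\mathrm{FI}\le v\mid\mathcal F_T)\le4/L$. Suppose instead that $\lambda\le Lv$. A survivor that is not narrow has $\pi_i\le(2\varepsilon/w)(1-\pi_i)$. The sum of these $\pi_i$ is therefore at most $2\varepsilon Lv/w=2k/L^2$, and Markov's inequality applies.

*Fewer than $k/L$ are not covering.* First let $d>0$. If $i$ is not covering, then $A_i$ misses at least half of the interval of radius $m^{d-\zeta}$ around $\mu$. Hence, for large $m$,
$$1-F_\mu(A_i)\ge c\,m^{-a(d-\zeta)}\ge L^3/k .$$
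By Lemma 3.2.1 we may assume $\tau=\infty$. Then
$$\prod_{i\in\mathcal S}\big[1-\omega_i(1-F_\mu(A_i))\big]=\Gamma_T\ge1/m,$$
so $\sum_{i\in\mathcal S}\omega_i(1-F_\mu(A_i))\le L$. The sum of $\pi_i$ over the survivors that are not covering is thus at most $k/L^2$, and Markov's inequality applies.

Now let $d=0$, so that $k=m^{o(1)}$. A survivor that is not covering has $F_\mu(A_i)\le\eta$, where $\eta=C(m^{-\zeta}+m^{-a\zeta})$. Let $A_i^*$ be the region of $i$ when $X_i$ is replaced by $*$. It is independent of $(H_i,X_i)$, and it equals $A_i$ if $i$ survives. The expected number of surviving alternatives that are not covering is therefore at most
$$\sum_i\mathbb P_\mu\big(H_i=1,\ X_i\in A_i^*,\ F_\mu(A_i^*)\le\eta\big)\le k\eta\longrightarrow0 .$$

It follows that on $\mathcal E$, w.h.p., at least $k/\sqrt L-2k/L\ge k/L$ surviving alternatives are narrow and covering. If the total weight of the narrow covering survivors is below $k/L^2$, this has conditional probability at most $1/L$, because $\pi_i\le\omega_i$. ∎

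**Proof of Theorem 3.1.1 i).** Suppose first that $j\kappa\ge r$. Then $w=m^{d-(1+a)r-\delta+o(1)}$. A covering survivor has $F_0(A_i)\ge cM^{-1-a}m^{d-\zeta}$, which exceeds $w$ for large $m$. No survivor is both narrow and covering, so Lemma 3.3.1 gives $\mathbb P(\mathcal E)\to0$.

Suppose now that $j\kappa<r$. Put $\theta=\max(d,j\kappa)<r$, so that $\beta_j=1-ar+d-\theta$. Cut $[M,2M]$ into consecutive blocks $I$ of length $D$, the last possibly shorter. Let $I^+$ be the $D$-neighbourhood of $I$. We call $I$ *marked* if
$$\sum_{i\text{ narrow}}\omega_i\,\mathrm{Leb}(A_i\cap I^+)\ge k\,m^{d-\zeta}/L^2 .$$
This event is in $\mathcal F_T$ and does not depend on $\mu$. By Lemma 3.3.1, on $\mathcal E$ the block containing $\mu$ is marked w.h.p.

The sets $I^+$ lie in $[M/2,3M]$ and have bounded overlap. Thus $\sum_I\mathrm{Leb}(A_i\cap I^+)\le CM^{1+a}w$ for each narrow $i$. By (3.7),
$$\sum_I\mathbb Q(I\text{ is marked})\le CL^2M^{1+a}w\,m^{\zeta-d}=m^{r-\theta-\delta+\zeta+o(1)} .$$

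Write $Z_I=\int_IW\,\mathrm d\mu$. There are at most $M$ blocks and $D\le M$, so Lemma 3.2.3 gives
$$\Big(\sum_I\mathbb E_{\mathbb Q}Z_I^q\Big)^{1/q}\le m^{\theta+\zeta+2r/q+o(1)}.$$
We integrate (3.6) over $\mu$ and apply Hölder's inequality:

$$
\begin{aligned}
\mathbb P(\mathcal E)&\le o(1)+\frac1M\sum_I\mathbb E_{\mathbb Q}\big[\mathbf 1\{I\text{ is marked}\}Z_I\big]\\
&\le o(1)+\frac1M\Big(\sum_I\mathbb Q(I\text{ is marked})\Big)^{1-1/q}\Big(\sum_I\mathbb E_{\mathbb Q}Z_I^q\Big)^{1/q}\\
&\le o(1)+m^{-\delta+2\zeta+(2r+\delta)/q+o(1)} .
\end{aligned}
$$

The exponent is negative for a large fixed $q$. None of the bounds depends on the filter. ∎

## 4 Finite-sample control of FDR

The filter of Section 3.1 needs $\varepsilon$, $M$ and $j$. We now give one that uses only $F_0$, $m$ and the level $\alpha\in(0,1)$.

### 4.1 An adaptive filter

The filter deletes observations in order while sheltering a set of very small null probability. The first observation to fall in that set is very likely an alternative, and it tells the filter to stop learning.

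Let $m\ge3$ and $\rho_n=2y(n/(mL^3))$. Given $X_1,\dots,X_{n-1}$, do the following for each $j\ge1$. Go through the $j$-candidates in decreasing order. Shelter them for as long as the $2\rho_n$-neighbourhood of those chosen has null probability at most $1/(nj^2L^2)$.

Let $B_n$ be the union of the tail set $\{|x|>y(1/(nL^2))\}$ and the $\rho_n$-neighbourhood of all sheltered values. Define $B_n^+$ in the same way with radius $2\rho_n$. By construction,

$$
B_n\subset B_n^+,\qquad F_0(B_n^+)\le\frac3{nL^2}. \tag{4.1}
$$

**The filter $\mathcal T_\alpha$.**

*Step 1.* For $n=1,2,\dots$, delete $X_n$ if $X_n\notin B_n$. Stop at the first index $\sigma$ with $X_\sigma\in B_\sigma$. If there is none, nothing survives.

*Step 2.* Delete every later value outside $B_\sigma^+$. Let $R$ be the number of values left.

*Step 3.* If $mF_0(B_\sigma^+)>\alpha R$, delete all of them.

**Theorem 4.1.1.** *Suppose each null statistic has law $F_0$ and is independent of the other statistics. Then $\mathcal T_\alpha$ has $\mathrm{FDR}\le\alpha$ for every $m\ge3$, whatever the number and the distribution of the alternatives.*

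*Proof.* We use the standard leave-one-out argument for self-consistent procedures; compare Blanchard and Roquain (2008). For a null index $i$, run Steps 1 and 2 with $X_i$ replaced by $*$. This gives a region $B^*$ and a count $R^*\ge1$, both independent of $X_i$. If $i$ survives the actual run, the two runs agree. Hence
$$\mathbb E\frac{\mathbf 1\{i\in\mathcal S\}}{|\mathcal S|\vee1}\le\mathbb E\frac{\mathbf 1\{X_i\in B^*,\ mF_0(B^*)\le\alpha R^*\}}{R^*}\le\frac\alpha m .$$
Summing over the nulls gives the result. ∎

### 4.2 The exact number of false exclusions

**Theorem 4.2.1.** *In the framework of Definition 2.1.2, suppose $d<\kappa$ and $\kappa\ne r$. Put*
$$J=\begin{cases}\lfloor(r+d)/\kappa\rfloor,&\kappa<r,\\ 0,&\kappa>r.\end{cases}$$

i) *For $\mathcal T_\alpha$, w.h.p. $\mathrm{FDP}\le L^{-1/4}$ and no alternative other than the first $J$ is deleted.*

ii) *If $(r+d)/\kappa$ is not an integer, then*
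$$\sup_{\text{filters}}\ \mathbb P\big(\mathrm{FDP}\le\alpha,\ \mathrm{FE}<\min\{J,m_1\}\big)\longrightarrow0 .$$
*In that case $\mathcal T_\alpha$ has $\mathbb P(\mathrm{FE}=\min\{J,m_1\})\to1$.*

*Proof.* By (3.1) and $\gamma-ar=r-\kappa$,
$$\beta_j-(1-\gamma)=\min\big\{r-\kappa,\ \max(d-\kappa,\ r+d-(j+1)\kappa)\big\}. \tag{4.2}$$

i) By (4.1), a null stops Step 1 with probability at most $3(1+L)/L^2$. We exclude this event and work on the event of Lemma 2.3.1 with $j=J$. For $1/(\varepsilon L)\le n\le n_0$,
$$\rho\le\rho_n=m^{d+o(1)},\qquad y\big(1/(nL^2)\big)=m^{\gamma/a+o(1)} .$$

If $\kappa>r$, then $\gamma/a<r$, and for these $n$ the tail set contains all alternatives. The first alternative, if there is one, stops Step 1, and all alternatives lie in $B_\sigma^+$.

If $\kappa<r$, then for these $n$ the tail set contains no alternative. Suppose Step 1 reaches the $(J+1)$-th alternative. Its index $n$ is at most $n_0$. The $J$ earlier alternatives are $J$-candidates above $M/2$. As in (3.2), the $2\rho_n$-neighbourhood of all $J$-candidates above $M/2$ has null probability at most $m^{\beta_J-1+o(1)}$. By (4.2), $\beta_J<1-\gamma$, so this probability is below $1/(nJ^2L^2)$ for large $m$. All these candidates are therefore sheltered, and $X_n\in B_n$.

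So at most the first $J$ alternatives are deleted in Step 1. If Step 1 stops, then $X_\sigma$ is an alternative within $\rho_\sigma$ of a sheltered value, with $1/(\varepsilon L)\le\sigma\le n_0$. Any two alternatives are within $\rho\le\rho_\sigma$ of each other. Again all alternatives lie in $B_\sigma^+$.

In both cases, if Step 1 never stops, then $m_1\le J$ and $\mathrm{FDP}=0$. Otherwise Step 2 deletes no alternative and leaves at least $\max\{1,m_1-J\}\ge k/\sqrt L$ of them. By (4.1), $mF_0(B_\sigma^+)\le3k/L$, so Step 3 deletes nothing for large $m$. Given the history up to $\sigma$, the mean of FI is at most $mF_0(B_\sigma^+)$. Markov's inequality gives $\mathrm{FI}\le kL^{-3/4}$ w.h.p., and hence $\mathrm{FDP}\le L^{-1/4}$.

ii) We may assume $\kappa<r$, so that $J\ge1$. Since $J\kappa<r+d$, (4.2) gives $\beta_{J-1}>1-\gamma$. On $\{\mathrm{FDP}\le\alpha\}$ we have w.h.p.
$$\mathrm{FI}\le\frac{\alpha m_1}{1-\alpha}\le m^{1-\gamma+o(1)}.$$
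Apply Theorem 3.1.1 i) with $j=J-1$ and $\delta<\beta_{J-1}-(1-\gamma)$. ∎

**Example 4.2.2 (Cauchy mixture).** For $a=1$ we have $\kappa=2r-\gamma$ and $d=1-\gamma$. The region $d<\kappa<r$ is $1/2<r<\gamma$, and off the step boundaries $J$ is given by (1.1). For $\gamma=0.9$:

| $r$ | 0.95 | 0.80 | 0.60 | 0.55 | 0.52 |
|---|---|---|---|---|---|
| alternatives lost | 0 | 1 | 2 | 3 | 4 |

At $r=0.55$ there are about $m^{0.1}$ alternatives. A filter that deletes at most 0, 1 or 2 of them must keep about $m^{0.45}$, $m^{0.35}$ or $m^{0.15}$ nulls respectively.

**Remark.** Part ii) holds at every level below one. Under its assumptions, any filter with $\mathrm{FDR}\le\alpha$ therefore has $\mathbb P(\mathrm{FE}<\min\{J,m_1\})\le\alpha+o(1)$. The term $\alpha$ is needed, because a filter may keep the whole sample with probability $\alpha$.

If instead $0<\kappa<d<r$, then (4.2) is positive for every $j$. No bounded number of false exclusions then suffices to control the FDP w.h.p.

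**Corollary 4.2.3.** *Suppose $d<\kappa<r$ and $k\to\infty$. There is a procedure with $\mathrm{FDR}\le\alpha$ for every $m\ge3$ that selects all alternatives w.h.p. and whose FDP tends to zero in probability.*

*Proof.* Run $\mathcal T_{\alpha/2}$ on the sample and on the reversed sample, and take the union of the survivors. The FDP of a union is at most the sum of the two FDPs. W.h.p. the first run can lose only the first $J$ alternatives, the second can lose only the last $J$, and $m_1\ge2J$. ∎

## 5 Further discussion and generalisation

### 5.1 Multi-mode mixtures

A loss of $J$ alternatives is small when one mode contains many of them. We now show that it is of first order when the alternatives are spread over many modes, a model suggested in Section 5.1.3 of the thesis.

Fix $k>0$ and let $M=m^r$. Take $G=\lceil m^b\rceil$ independent shifts $\mu_1,\dots,\mu_G$, uniform on $[M,2M]$. Independently, each observation belongs to mode $g$ with probability $k/m$ for each $g$, and then has density $f_0(x-\mu_g)$. Otherwise it is null. The *power* of a procedure is the number of selected alternatives divided by $Gk$. Procedures may know everything except the shifts and the labels.

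**Theorem 5.1.1.** *Suppose $\kappa=(1+a)r-1>0$ and $0<b<1-ar$, and that $(1-ar-b)/\kappa$ is not an integer. Let $N\sim\mathrm{Poisson}(k)$, and put*
$$J=\left\lceil\frac{1-ar-b}{\kappa}\right\rceil,\qquad \Pi_{\rm filter}=\frac{\mathbb E(N-J)_+}{k},\qquad \Pi_{\rm all}=\frac{\mathbb E[N\mathbf 1\{N>J\}]}{k}.$$

i) *For all $\alpha\in(0,1)$ and $\eta>0$, every sequence of filters satisfies*
$$\mathbb P(\mathrm{FDP}\le\alpha,\ \text{power}>\Pi_{\rm filter}+\eta)\longrightarrow0.$$
*Some sequence of filters has $\mathrm{FDP}\to0$ and power $\to\Pi_{\rm filter}$ in probability.*

ii) *Both statements hold for arbitrary procedures with $\Pi_{\rm all}$ in place of $\Pi_{\rm filter}$.*

*Proof.* Let $N_g$ be the size of mode $g$. For a function $\phi$ with bounded increments, the Efron–Stein inequality gives $\operatorname{Var}\sum_g\phi(N_g)=O(G)$. Indeed, resampling one label changes it with probability at most $2Gk/m$. Hence
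$$G^{-1}\sum_g\phi(N_g)\longrightarrow\mathbb E\phi(N)\quad\text{in probability}. \tag{5.1}$$

*Constructions.* The filter takes the observations in order. It deletes each one unless it is within $\ell$ of a $J$-candidate in $[M/2,\infty)$ of the values deleted so far. The unrestricted procedure selects every observation above $M/3$ that has at least $J$ other observations within $2\ell$. For large $m$ its selection contains the survivors of the filter.

A selected null has either $J$ other nulls or an alternative within $2\ell$. The expected number of selected nulls is therefore at most
$$CmM^{-a}(Cm\ell M^{-1-a})^J+CmGk\ell M^{-1-a}=m^{1-ar-J\kappa+o(1)}+m^{b-\kappa+o(1)}=o(G).$$

Call a mode *tight* if all its members are within $\ell/2$ of its shift. The expected number of members of the other modes is at most $G\,\mathbb E[N_1^2]/L^2=o(G)$. The filter deletes at most $J$ members of a tight mode. The unrestricted procedure selects every member of a tight mode with $N_g>J$. By (5.1), the powers are at least $\Pi_{\rm filter}-o_{\mathbb P}(1)$ and $\Pi_{\rm all}-o_{\mathbb P}(1)$, and both FDPs tend to zero.

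*Reduction to one mode.* By (5.1), $\mathrm{FDP}\le\alpha$ implies $|\mathcal S|\le GL$ w.h.p. Fix $g$, and condition on the seed and on the indices and values of the members of all other modes. W.h.p. at least $m/2$ observations remain. They follow (2.1) with $\mu=\mu_g$ uniform and $\varepsilon=k/(m-(G-1)k)$. This is the framework of Definition 2.1.2 with $\gamma=1$ and $d=0$. In it,
$$\beta_{J-1}=1-ar-(J-1)\kappa=r-J\kappa>b .$$

*Upper bound for filters.* A filter for the whole sample acts as a filter on the remaining observations. Let $\mathcal B_g$ be the event that $|\mathcal S|\le GL$, some member of mode $g$ survives, and fewer than $J$ of its members are deleted. Theorem 3.1.1 i) gives $\max_g\mathbb P(\mathcal B_g)\to0$.

When $|\mathcal S|\le GL$, the number of surviving alternatives is at most
$$\sum_g(N_g-J)_++\sum_gN_g\mathbf 1_{\mathcal B_g}.$$
By the Cauchy–Schwarz inequality, the second sum has mean $o(G)$. Together with (5.1), this proves i).

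*Upper bound for arbitrary procedures.* Now let $\mathcal B_g$ be the event that $|\mathcal S|\le GL$, $N_g\le J$, and some member of mode $g$ is selected. As above, it suffices to prove $\max_g\mathbb P(\mathcal B_g)\to0$.

Keep the same conditioning, and let $\mathbb E_0$ make all remaining observations null. For these observations put
$$t_i=\frac{\varepsilon f_0(X_i-\mu)}{(1-\varepsilon)f_0(X_i)},\qquad Y=\sum_it_i,$$
and put $t_i=0$ for the others. Summing the likelihood over the possible sets of members of mode $g$ bounds the conditional probability of $\mathcal B_g$ by
$$\frac1M\int_M^{2M}\mathbb E_0\Big[\mathbf 1\{|\mathcal S|\le GL\}\,(1+Y)^{J-1}\sum_{i\in\mathcal S}t_i\Big]\mathrm d\mu .$$

Choose $\zeta>0$ with $J\zeta<r-J\kappa-b$. By (3.3), the part where $Y\le hm^\zeta$ contributes at most
$$GL\,h\,(2hm^\zeta)^{J-1}/M\le m^{b+J\kappa-r+J\zeta+o(1)}\longrightarrow0 .$$
The $t_i$ are independent and at most $h$, and $\mathbb E_0Y\le2k$. Lemma 3.2.2 therefore gives $\|Y\|_q\le q(h+2k)$. The remaining part is at most
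$$\sup_\mu\mathbb E_0\big[(2Y)^J\mathbf 1\{Y>hm^\zeta\}\big]\le C_q\,h^Jm^{-\zeta(q-J)},$$
which tends to zero for a large fixed $q$. ∎

**Example 5.1.2.** With Cauchy noise, $r=0.7$, $b=0.2$ and $k=1$, we have $J=1$. The best filter has asymptotic power $\mathrm e^{-1}\approx0.37$. The best unrestricted procedure has $1-\mathrm e^{-1}\approx0.63$.

In general $\Pi_{\rm filter}/\Pi_{\rm all}\to1/(J+1)$ as $k\to0$. For the Cauchy distribution with fixed $b<1/2$, $J$ is unbounded as $r\downarrow1/2$. The ratio of the two optimal powers can thus be arbitrarily small.

### 5.2 Conclusions

Under power-law tails, a filter pays for locating the mode with a whole number of true effects. Theorem 3.1.1 gives what each one buys. Theorem 4.2.1 gives the number needed to control the FDP, and a single filter with finite-sample FDR control attains it. In the multi-mode model, optimal filters and optimal unrestricted procedures can both reach the modes with more than $J$ members, but the filter loses $J$ members of each.

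The optimality statements are asymptotic, and we have not optimised the logarithmic factors in $\mathcal T_\alpha$. We have not determined the loss on the lines between two phases. The lower bounds do not cover procedures that see masked versions of the surviving values.
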